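# NEAR-LINEAR TIME APPROXIMATION OF MINIMUM MULTICAST CONGESTION IN PLANAR NETWORKS OF BOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual primal-dual algorithms for minimum multicast congestion search the whole network for each request, so $k$ requests on $m$ edges cost time of order at least $km$. We remove this product in planar networks with unit capacities. Let $\Delta$ be the maximum degree and $K$ the total number of terminals. For every fixed $\varepsilon>0$, a randomized algorithm finds a fractional solution of congestion at most $(1+\varepsilon)\mathrm{OPT}$ in time $\tilde O(m\min\{\Delta,\sqrt m\}+K)$, where the exponent of the hidden logarithm depends on $\varepsilon$. For bounded degree this is near-linear, whatever the number and size of the requests. For unit demands we obtain one tree per request with congestion $(1+\varepsilon)\mathrm{OPT}+O(\varepsilon^{-1}\ln m)$. The trees are returned in compressed form and can be listed in polylogarithmic time per edge. The main tool is a sparsification theorem: a planar graph with polynomially bounded length ratio has, for every node set $A$, a subgraph with $\tilde O(|A|)$ branch nodes that contains a $(1+\varepsilon)$-approximate Steiner tree for every subset of $A$.

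**Keywords.** Multicast congestion, Steiner trees, planar graphs, approximation algorithms.

**Mathematics Subject Classification.** 68W25, 90C27, 05C85.

## 1. Introduction

Consider a network $G=(V,E)$ in which several groups of nodes want to communicate at the same time. Each group $S\subseteq V$ is a *multicast request*, and it is served by a *Steiner tree*, that is, a tree of $G$ connecting the *terminals* in $S$. The *congestion* of an edge is the number of chosen trees passing through it. The minimum multicast congestion problem asks for one tree per request such that the largest congestion is least. The same problem arises in the global routing of chips, where the requests are nets and a basic model of the network is a grid with holes. There the number of requests can be comparable to the size of the network, and an algorithm that inspects the network once per request takes quadratic time.

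### 1.1. Previous work

Vempala and Vöcking [25] gave an $O(\log |V|)$-approximation, and Carr and Vempala [6] reached a constant factor plus a logarithmic term. Baltz and Srivastav [1] adapted several packing methods, among them that of Garg and Könemann [13]. From an $r$-approximate Steiner tree routine with running time $\beta$, they obtain an $r(1+\varepsilon)$-approximate fractional solution in time $O(k\beta\varepsilon^{-2}\ln k\ln m)$. Their experiments use $r=2$ on grids with holes. Müller, Radke and Vygen [22] treat the more general min-max resource sharing problem, again with at least one call of the routine per request.

In general graphs one can take $r=\ln 4+\varepsilon$ [5], and a recent preprint [26] goes slightly lower. In planar graphs the scheme of Borradaile, Klein and Mathieu [3] has $r=1+\varepsilon$ and near-linear $\beta$. This yields a $(1+\varepsilon)$-approximation in time $\tilde O(km)$, to our knowledge the best previous bound even for grids with holes.

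More is known for requests with two terminals. In general graphs, a large constant factor is attainable in time $O((m+k)^{1+\delta})$ for any fixed $\delta>0$ [14], while the recent $(1+\varepsilon)$-approximations in [15, 17] retain the product $km$. For planar graphs, Filtser *et al.* [12] maintain $(1+\varepsilon)$-approximate distances in subpolynomial time per operation. However, a tree assembled from shortest paths between terminals may lose a factor of almost 2. The dynamic planar Steiner trees of Łącki *et al.* [20], which are built this way, have ratio $2+\varepsilon$.

Chang, Krauthgamer and Tan [8] constructed planar emulators of near-linear size that approximate the distances between given terminals. Chang and Conroy [7] achieved this with minors. For Steiner trees, Pilipczuk *et al.* [23] treat terminals on one face. In unweighted graphs they obtain an exact sparsifier whose size is polynomial in the length of that face.

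### 1.2. Our results

In Section 2 we give a $(1+\varepsilon)$-approximation of the fractional problem in planar networks with unit capacities (Theorem 2.2) and round it to an integral solution (Corollary 2.6). For fixed $\varepsilon$, the running time is near-linear if the degrees are bounded, and $\tilde O(m^{3/2}+K)$ for arbitrary degrees. The first case includes the grids studied in [1].

There are two ingredients. In Section 3 we shrink a planar graph to a size near-linear in a given terminal set while approximately keeping the Steiner trees of *all* its subsets (Theorem 3.2, Corollary 3.7). The plan of this construction comes from the work of Chang *et al.* [8] on distances: cut along a shortest path between a closest balanced pair, place portals on it, and iterate over divisions. We show that it can be made to preserve branching trees and to return a subgraph.

In Section 4 we keep such subgraphs for the parts of a separator decomposition. Recomputing a part with $b$ boundary nodes costs about $b$, which is too much to pay for every change of an edge length. But a routing of small congestion sends few trees through a small boundary. If the requests are suitably ordered and only a sample of the trees may change lengths, then such changes force only $\tilde O(\Delta b)$ recomputations of the part. The squares of the boundary sizes sum to $\tilde O(m)$.

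The result is theoretical, since the exponent of the logarithm grows exponentially in $1/\varepsilon$. Small integer capacities can be modeled by parallel edges. We do not obtain near-linear time for arbitrary capacities or degrees.

### 1.3. Notations

The network $G$ is connected and planar, and has $m$ edges and maximum degree $\Delta$. Parallel edges are allowed. Request $S_i$, $i\in\{1,\dots,k\}$, has at least two terminals and a demand $d_i>0$; in [1] all demands are 1. We put $K:=\sum_i|S_i|$, $N:=m+K$ and $W:=\sum_i d_i|S_i|$. The set of Steiner trees for $S_i$ is $\mathcal T_i$.

For edge lengths $l$ and a subgraph $H$, we write $l(H)$ for the total length of $H$ and $\mathrm{smt}_H(S)$ for the length of a shortest tree of $H$ connecting $S$ (infinite if there is none). Distances are denoted by $\mathrm{dist}$.

We assume that $1/\varepsilon$ is a fixed integer, at least 20, and set $q:=2^{1/\varepsilon}$. In bounds on time and size, constants may depend on $\varepsilon$, and $\tilde O$ hides a power of $\ln N$ whose exponent depends only on $\varepsilon$. Arithmetic operations on demands have unit cost.

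## 2. Approximation algorithms

### 2.1. LP formulation

By OPT we denote the value of the relaxation

$$
\begin{array}{lll}
\min z & &\\
\text{s. t.} & \sum_{T\in\mathcal T_i}c_i(T)=d_i & \text{for all } i,\\
& c(e):=\sum_{i}\sum_{T\in\mathcal T_i,\ e\in E(T)}c_i(T)\le z & \text{for all } e\in E,\\
& c_i(T)\ge0 & \text{for all } i \text{ and } T\in\mathcal T_i .
\end{array}
$$

**Lemma 2.1.**

a) *For all nonnegative lengths, $\sum_i d_i\,\mathrm{smt}_G(S_i)\le \mathrm{OPT}\cdot l(G)$.*

b) *$W/(2m)\le\mathrm{OPT}\le W$.*

*Proof.* Take an optimal solution. For a), which is weak duality (cf. [1]), note that

$$\sum_i d_i\,\mathrm{smt}_G(S_i)\le\sum_{i,T}c_i(T)l(T)=\sum_e c(e)l(e)\le\mathrm{OPT}\cdot l(G).$$

A tree for $S_i$ has at least $|S_i|/2$ edges, so $l\equiv1$ gives the lower bound in b). The upper bound holds because $c(e)\le\sum_i d_i$. □

Our main result is the following.

**Theorem 2.2.** *For planar $G$ with unit capacities and fixed $\varepsilon$, a randomized algorithm computes in time*

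$$\tilde O\big(m\min\{\Delta,\sqrt m\}+K\big),$$

*with probability $1-O(1/N)$, a fractional solution and a number $U$ such that $\max_e c(e)\le U\le(1+\varepsilon)\mathrm{OPT}$. The trees are stored in compressed form, and each tree $T$ can be listed in time $\tilde O(|E(T)|)$.*

### 2.2. Approximating the fractional optimum

We use the phases of Garg and Könemann [13]. The lengths are updated at random, an idea familiar from fast packing algorithms such as [18]. The parameter $\lambda$ is a guess for OPT.

**Algorithm 2.3** (SampledCongestion($\lambda$))**.**

1. Set $p:=\lceil\varepsilon^{-2}\ln N\rceil$ and $l\equiv1$. For all $i$ set $t_i:=\lceil d_i/\lambda\rceil$ and $\sigma_i:=d_i/(t_i\lambda)$.
2. Perform $p$ phases. In each phase serve $t_i$ copies of every request $S_i$. A copy is served as follows.
   - Find $T\in\mathcal T_i$ with $l(T)\le(1+\varepsilon)^3\,\mathrm{smt}_G(S_i)$, and increase $c_i(T)$ by $d_i/(pt_i)$.
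   - With probability $\sigma_i$, *charge* $T$: multiply $l(e)$ by $1+\varepsilon$ for all $e\in E(T)$.
   - If some edge now lies in more than $3p$ charged trees, abort.
3. Return the solution and $U:=\dfrac{(1+\varepsilon)\lambda}{\varepsilon p}\big(\ln l(G)+4\ln N\big)$.

Sections 3 and 4 are devoted to the proof of the next theorem.

**Theorem 2.4.** *For $\lambda\ge W/(2m)$ and a suitable fixed order of the copies,* SampledCongestion *can be run in time $\tilde O(m\min\{\Delta,\sqrt m\}+K)$. Each tree $T$ is determined by the earlier random choices and can be listed in time $\tilde O(|E(T)|)$.*

**Lemma 2.5.** *Each of the following holds with probability at least $1-N^{-3}$.*

a) *If the run is not aborted, then $c(e)\le U$ for all $e\in E$.*

b) *If $\mathrm{OPT}\le\lambda\le2\,\mathrm{OPT}$, then the run is not aborted and $U\le(1+O(\varepsilon))\mathrm{OPT}$, with an absolute constant in $O(\varepsilon)$.*

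*Proof.* For the analysis, let an aborted run continue with optimal trees.

a) Fix $e$ and consider

$$M_e:=\exp\Big(\frac{\varepsilon p}{(1+\varepsilon)\lambda}\,c(e)\Big)\Big/\,l(e).$$

Suppose that a tree for $S_i$ contains $e$, and put $x:=\sigma_i\varepsilon/(1+\varepsilon)$. The numerator is multiplied by $\exp(x)$, while $1/l(e)$ is multiplied by $1-x$ in expectation. Thus $M_e$ is a supermartingale with initial value 1. By Markov's inequality, its final value exceeds $N^4$ with probability at most $N^{-4}$. Taking logarithms and a union bound over $e$ proves a).

b) Let $\Phi_j$ be the value of $l(G)$ after phase $j$. A copy of $S_i$ served by $T$ raises $l(G)$ by $\varepsilon\sigma_i l(T)$ in conditional expectation. Lengths only grow, and $t_i\sigma_i=d_i/\lambda$. Applying Lemma 2.1 a) to the lengths at the end of the phase, we see that in every outcome the terms $\varepsilon\sigma_il(T)$ of phase $j$ sum to at most $y\Phi_j$, where

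$$y:=\varepsilon(1+\varepsilon)^3\,\mathrm{OPT}/\lambda\le2\varepsilon .$$

Hence $\mathbb E\Phi_j-\mathbb E\Phi_{j-1}\le y\,\mathbb E\Phi_j$, and $\mathbb E\Phi_p\le m(1-y)^{-p}$. With probability at least $1-N^{-3}$,

$$\ln\Phi_p\le4\ln N+\frac{py}{1-2\varepsilon}\le\frac32\,\varepsilon p. \tag{1}$$

The second inequality uses $\varepsilon\le 1/20$. As $\ln(1+\varepsilon)\ge\varepsilon/2$, no edge is then charged more than $3p$ times. The first inequality of (1) gives

$$U\le\frac{(1+\varepsilon)^4}{1-2\varepsilon}\,\mathrm{OPT}+8\varepsilon(1+\varepsilon)\lambda. \qquad\square$$

*Proof of Theorem 2.2.* Run the algorithm for the $O(\ln N)$ powers of two $\lambda\in[W/(2m),2W]$, and keep the completed run with the least $U$. By Lemma 2.1 b), one guess satisfies the hypothesis of Lemma 2.5 b). The claim follows from Theorem 2.4 and Lemma 2.5 after dividing $\varepsilon$ by a constant. □

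### 2.3. Approximating the integral optimum

**Corollary 2.6.** *Suppose in addition that all demands are 1. Within the same time bound we can find one Steiner tree per request, in compressed form, such that with probability $1-O(1/m)$ the congestion is at most $(1+\varepsilon)\mathrm{OPT}+O(\varepsilon^{-1}\ln m)$.*

*Proof.* As in [24], each request independently picks $T$ with probability $c_i(T)$. The congestion of an edge is a sum of independent 0–1 variables with mean at most $U$. By the Chernoff bound, it exceeds $U+O(\sqrt{U\ln m}+\ln m)$ with probability at most $m^{-2}$. Now use $\sqrt{U\ln m}\le\varepsilon U+\varepsilon^{-1}\ln m$ and rescale $\varepsilon$. □

## 3. Small subgraphs that preserve Steiner trees

In this section $G$ is any planar graph with edge lengths at least 1, and $A$ is a set of nodes, called terminals.

### 3.1. Faithful subgraphs

**Definition 3.1.** A subgraph $H\subseteq G$ containing $A$ is *$\theta$-faithful* for $A$ if $\mathrm{smt}_H(S)\le\theta\,\mathrm{smt}_G(S)$ for all $S\subseteq A$ with $|S|\le q$.

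We store subgraphs in *compressed form*. This means that a path whose inner nodes are non-terminals of degree two may be replaced by one edge of the same length, which points to the edges of the path. A compressed subgraph is again planar. Its *size* is its number of nodes and edges.

**Theorem 3.2.** *Let $G$ have size $M$, let $L\ge\max\{l(G),M,3\}$ and $0<\eta\le1$, and put $\Lambda:=\eta^{-1}\ln L$. A $(1+\eta)$-faithful subgraph for $A$ of compressed size $O(|A|\Lambda^{\gamma})$ can be computed deterministically in time $O(M\Lambda^{\gamma})$. The exponent $\gamma$ depends only on $q$.*

The proof takes three lemmas. Clearly the factors $\theta$ multiply when we pass to a faithful subgraph of a faithful subgraph. The first lemma shows that they do not accumulate across edge-disjoint parts.

**Lemma 3.3.** *Let $G$ be the union of edge-disjoint subgraphs $G_j$. Let $A_j$ contain all nodes of $G_j$ that lie in $A$ or in another $G_{j'}$. If each $H_j\subseteq G_j$ is $\theta$-faithful for $A_j$, then $\bigcup_jH_j$ is $\theta$-faithful for $A$.*

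*Proof.* Let $T$ be a minimum Steiner tree for $S\subseteq A$, $|S|\le q$. For a subtree $B$ of $T$, let $S_B$ consist of the nodes of $B$ that lie in $S$ or on an edge of $T$ outside $B$. These nodes belong to distinct components of $T-E(B)$. Each of those components meets $S$, because all leaves of $T$ are in $S$. Hence

$$|S_B|\le q. \tag{2}$$

If $B$ is a component of $T\cap G_j$, then $S_B\subseteq A_j$. So $B$ can be replaced by a tree of $H_j$ that connects $S_B$ and has length at most $\theta\,l(B)$. After all replacements, $S$ is still connected. □

### 3.2. Terminals on few faces

Suppose that $G$ is connected and that the terminals lie on at most $h$ faces, where $h$ is a constant. We record this by at most $h$ auxiliary nodes, called *hubs*. Every terminal is joined to exactly one hub, and $G$ together with the hubs is drawn without crossings. Hubs without terminals are discarded. Paths and trees never use hubs.

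Call a path *strict* if it is the only shortest path between its ends. Subpaths of strict paths are strict, and therefore

$$\text{a shortest path meets a strict path in one subpath or not at all.} \tag{3}$$

In every recursive call below we break ties by adding infinitesimals to the lengths, of smaller order than those added before. Then all shortest paths are strict, and previously strict paths remain so.

A minimum Steiner tree for a set $S$ of at most $q$ nodes splits, at its branch nodes and at the nodes of $S$, into at most $2q$ *key paths*. Each key path is a shortest path.

For the initial terminal set $A$ put

$$D:=h+1+\lceil\log_{10/9}(|A|+h)\rceil,\qquad \zeta:=\frac{\eta}{16qD},\qquad \mu:=2\lceil\log_{1+\zeta}(2^hL)\rceil+4 .$$

Then $D=O(\ln L)$ and $\mu=O(\Lambda^2)$.

Let $\Pi$ be a shortest path with ends $a_1,a_2$ and length at most $2^hL$. Its *portals* are its ends and, for each end and each integer $j\ge0$, the first node at distance at least $(1+\zeta)^j$ from that end, if there is one. There are at most $\mu$ portals. Every $x\in V(\Pi)$ has a portal $\phi(x)$ with

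$$\mathrm{dist}(x,\phi(x))\le\zeta\min\{\mathrm{dist}(a_1,x),\mathrm{dist}(a_2,x)\}. \tag{4}$$

The following procedure receives a subgraph $F$ that its output must contain. Initially $F$ is empty.

**Algorithm 3.4** (Cut($G,A,F$))**.**

1. If there is one hub and $|A|\le20\mu$, return the union of $F$ with a minimum Steiner tree for every subset of at most $q$ terminals.
2. Otherwise define the *admissible* pairs of terminals.
   - *Several hubs.* A pair is admissible if its terminals have different hubs.
   - *One hub.* Divide the terminals, in their cyclic order around the hub, into five arcs $I_1,\dots,I_5$, each of size at least $\lfloor|A|/5\rfloor$. A pair is admissible if its terminals lie in distinct, non-neighboring arcs.
3. Let $\Pi$ be the shortest path joining a closest admissible pair $a_1,a_2$.
4. Extend $\Pi$ by the hub edges of $a_1$ and $a_2$, and slit the drawing along it. In the resulting graph $G'$, the path $\Pi$ has a left and a right copy, and every other edge at $\Pi$ is attached to the copy on its side. The terminals of $G'$ are both copies of every portal, and the remaining old terminals. An old terminal on $\Pi$ stays on the side of its hub edge.
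5. Let $F'$ be the preimage of $F\cup\Pi$ in $G'$. Call Cut on each component of $G'$ with its terminals and its part of $F'$. Return the image in $G$ of the results.

The hubs of $G'$ are obtained as follows.

With several hubs, the slit joins two of them. We merge these two inside the slit and join the new hub to the portal copies. The number of hubs drops by one. Moreover, $G'$ has at most two components, and $l(G')\le2\,l(G)$.

With one hub, the extended path is a cycle. Thus $G'$ consists of the two connected subgraphs $G_1,G_2$ of $G$ on its two sides, each including $\Pi$. Each gets one hub, whose edges to the portals are drawn through the vacated side. We number the arcs so that $a_1\in I_1$ and $a_2\in I_3$, and we let $G_1$ be the side that receives $I_2$.

In particular, every graph in the recursion has total length at most $2^hL$.

**Lemma 3.5.** *The recursion has depth at most $D$. The output has compressed size $O(|A|\mu^{2q+1})$ and is found in time polynomial in $\Lambda$ and the size of $G$.*

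*Proof.* Along any branch there are fewer than $h$ calls with several hubs. They lead to at most $2^h$ instances with one hub, each with at most $|A|+2h\mu$ terminals.

A call with one hub and $\kappa>20\mu$ terminals produces instances with $\kappa_1$ and $\kappa_2$ terminals. Each side receives a whole arc, so

$$4\mu\le\kappa_j\le\kappa-\lfloor\kappa/5\rfloor+\mu\le0.9\kappa,\qquad (\kappa_1-2\mu)+(\kappa_2-2\mu)\le\kappa-2\mu .$$

Hence the depth is at most $D$, and there are $O(|A|+\mu)$ calls. Step 1 takes polynomial time by the algorithm of Dreyfus and Wagner [9].

Next suppose that $F$ is a union of $f$ strict paths. By (3), each of them consists of its overlap with $\Pi$ and at most two other subpaths.

With several hubs, these other subpaths and the two copies of $\Pi$ are strict in $G'$. Indeed, a competing path of no greater length would have the same image in $G$, and would therefore be the same path. So $F'$ is a union of at most $2f+2$ strict paths.

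With one hub, each of the $f$ paths meets $G_j\supseteq\Pi$ in at most one path. So each side receives at most $f+1$ strict paths. Altogether, $f\le2^{h+1}+D=O(\mu)$ in every call.

An *ear* added to a subgraph is a path, possibly with equal ends, whose edges and inner nodes are new. By (3), adding a shortest path to a union of $f$ strict paths adds at most $f+1$ ears; this way of counting overlays is as in [19]. Thus step 3 adds $O(\mu)$ ears to $F$. Step 1 adds $O(\mu^q)$ key paths, hence $O(\mu^{2q})$ ears.

The map from $G'$ to $G$ is injective outside the copies of $\Pi$, and these copies lie in $F'$. Ears added in recursive calls therefore map to ears in $G$. So the output arises from the empty graph by adding $O((|A|+\mu)\mu^{2q})$ ears. Each ear and each terminal contributes $O(1)$ to the compressed size. □

**Lemma 3.6.** *The output of* Cut *is $(1+\eta)$-faithful for $A$.*

*Proof.* The output of step 1 is 1-faithful. Suppose that the recursive calls return $\theta$-faithful subgraphs. We show that their image $H$ is $\theta(1+8q\zeta)$-faithful. This suffices, since $(1+8q\zeta)^D\le\exp(\eta/2)\le1+\eta$.

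Let $T$ be a minimum Steiner tree for $S\subseteq A$, $|S|\le q$. Delete the edges of $\Pi$ from $T$ and split the remainder at the nodes of $\Pi$. We call the resulting subtrees *bridges*, and their leaves on $\Pi$ *attachments*. By (3), each key path gives rise to at most two attachments. So there are at most $4q$ attachments, counted over all bridges.

*Case 1: there is one hub and $S\subseteq I_2$.* A bridge in $G_2$ has no node of $S$ outside $\Pi$. Replace it by the subpath of $\Pi$ between its extreme attachments, which is no longer than the bridge. This gives $\mathrm{smt}_{G_1}(S)\le l(T)$. All nodes of $S$ are terminals of $G_1$, so $\mathrm{smt}_H(S)\le\theta\,l(T)$.

*Case 2: otherwise.* Some $u\in S$ forms an admissible pair with $a_1$ or with $a_2$. With several hubs, every terminal does. With one hub, the terminals of $I_1\cup I_5$ pair with $a_2$, and those of $I_3\cup I_4$ pair with $a_1$.

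Say that $u,a_2$ is admissible; the other case is symmetric. For $x\in V(T)\cap V(\Pi)$, the choice of $\Pi$ yields

$$\mathrm{dist}(a_1,x)+\mathrm{dist}(x,a_2)\le\mathrm{dist}(u,a_2)\le\mathrm{dist}(u,x)+\mathrm{dist}(x,a_2).$$

Thus $\mathrm{dist}(a_1,x)\le\mathrm{dist}(u,x)\le l(T)$, and (4) gives

$$\mathrm{dist}(x,\phi(x))\le\zeta\,l(T). \tag{5}$$

Lift each bridge to $G'$ and extend each attachment $x$ along its copy of $\Pi$ to the copy of $\phi(x)$. The extended bridge connects these portal copies and the nodes of $S\setminus V(\Pi)$ in the bridge. All of these are terminals of $G'$, and by (2) there are at most $q$ of them. The recursive output connects them by a tree at most $\theta$ times as long as the extended bridge.

Map these trees to $G$. Add the subpaths of $\Pi$ from $\phi(x)$ back to $x$, and the edges of $T\cap\Pi$. As $\Pi\subseteq H$, the result lies in $H$, and it connects $S$. By (5), its length is at most $\theta(1+8q\zeta)\,l(T)$. □

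### 3.3. Arbitrary terminals

We use the divisions of Klein, Mozes and Sommer [16]. Let $\rho$ exceed a suitable constant. The edges of a simple plane graph with $n\ge\rho$ nodes can be partitioned in linear time into $O(n/\rho)$ pieces, each with at most $\rho$ nodes. Each piece shares $O(\sqrt\rho)$ nodes with other pieces, and these lie on $O(1)$ faces of the piece. (To apply [16], triangulate first. Afterwards delete the added edges and assign every edge to one piece.)

*Proof of Theorem 3.2.* We may assume $A\neq\emptyset$. We work in rounds, with accuracy $\eta':=\eta/(2\lceil\log_2L\rceil)$. Before each round we delete loops, isolated non-terminals, and all but a shortest edge of each parallel class. Let $n$ be the number of remaining nodes. If $n\le4\rho|A|$, we stop.

Otherwise we compute a division. A piece containing a terminal that belongs to no other piece is left unchanged. To each component of every other piece we apply Cut with accuracy $\eta'$, using the shared nodes as terminals, and compress the result. Components without shared nodes are dropped. By Lemmas 3.3 and 3.6, the new graph is $(1+\eta')$-faithful for $A$.

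By Lemma 3.5, the new graph has at most

$$\rho|A|+O\big(n\Lambda^{\gamma'}/\sqrt\rho\big)$$

nodes, for some $\gamma'=O(q)$. If $\rho$ is a sufficiently large multiple of $\Lambda^{2\gamma'}$, this is at most $n/2$. Hence there are at most $\log_2L$ rounds, and the total factor is at most $1+\eta$. The final size is $O(\rho|A|)$. Each piece is processed in time polynomial in $\rho$ and $\Lambda$, which gives the time bound. □

Borchers and Du [2] proved that for $q=2^{1/\varepsilon}$ every set $S$ has subsets $S^{(1)},S^{(2)},\dots$ of at most $q$ nodes each, which form a connected hypergraph on $S$ and satisfy $\sum_j\mathrm{smt}_G(S^{(j)})\le(1+\varepsilon)\,\mathrm{smt}_G(S)$. Applying faithfulness to each of these subsets removes the restriction on $|S|$.

**Corollary 3.7.** *If $H$ is $\theta$-faithful for $A$, then $\mathrm{smt}_H(S)\le\theta(1+\varepsilon)\,\mathrm{smt}_G(S)$ for every $S\subseteq A$. In particular, the subgraph of Theorem 3.2 preserves the Steiner tree lengths of all subsets of $A$ within a factor of $(1+\eta)(1+\varepsilon)$.*

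## 4. A near-linear time implementation

We return to the network $G$ and prove Theorem 2.4. Until a run is aborted we have $l(G)\le m(1+\varepsilon)^{3p}=N^{O(1)}$. The copies served in one phase have

$$\sum_it_i|S_i|\le K+W/\lambda\le K+2m \tag{6}$$

terminals in total. From now on the copies are simply called requests.

### 4.1. The decomposition

We identify a set $R\subseteq E$ with the subgraph it forms. Its *boundary* $\partial R$ consists of the nodes incident both with $R$ and with $E\setminus R$. The next lemma is standard (cf. [11]).

**Lemma 4.1.** *In time $\tilde O(m)$ we can split $E$ recursively into two parts, down to single edges, such that the resulting tree $\mathcal D$ has height $O(\ln N)$ and $\sum_{R\in\mathcal D}|\partial R|^2=\tilde O(m)$.*

*Proof.* By the theorem of Lipton and Tarjan [21], a node-weighted planar graph on $n$ nodes has a separator of $O(\sqrt n)$ nodes which leaves two non-adjacent sides, each of at most two thirds of the weight. It is found in linear time.

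To split a set $R$ of $s$ edges, subdivide every edge and take such a separator. Let $C_1$ contain the edges whose midpoints lie on the first side, and let $C_2:=R\setminus C_1$. The two parts share $O(\sqrt s)$ nodes. At even depths we put unit weights on the midpoints, so that $|C_j|\le3s/4$ once $s$ exceeds a constant. At odd depths we put them on $\partial R$. Sets of constant size are halved arbitrarily, and splits with an empty part are omitted in the end. The height is $O(\ln N)$.

We always have $|\partial C_1|+|\partial C_2|\le|\partial R|+O(\sqrt s)$. At odd depths we also have $|\partial C_j|\le\frac23|\partial R|+O(\sqrt s)$. So $|\partial C_1|^2+|\partial C_2|^2$ is at most $1.1|\partial R|^2+O(s)$ in general, and at most $0.6|\partial R|^2+O(s)$ at odd depths. The sums $B_j$ of the squares at depth $j$ thus satisfy $B_{j+2}\le0.66B_j+O(m)$, whence $B_j=O(m)$. □

For $R\in\mathcal D$ let $b(R)$ be the maximum of 2 and of all $|\partial R'|$ with $R'\in\mathcal D$, $R'\subseteq R$. Then $b(R)\le2|R|$. Since every part has $O(\ln N)$ ancestors,

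$$\sum_{R\in\mathcal D}b(R)^2=\tilde O(m). \tag{7}$$

For every node $v$ fix an incident edge $e_v$. The *home* of a request $S$ is the smallest $R\in\mathcal D$ that contains $e_v$ for all $v\in S$. Let $Q_R$ be the list of requests with home $R$, in any fixed order.

### 4.2. Serving the requests

While serving $Q_R$ we view the decomposition from $R$. We summarize both parts and their complements, as is done for distances in [4, 11]. The rooted tree $\mathcal D_R$ has the following members, each standing for a set of edges.

- At the top is a chain $E_0,\dots,E_J$ with $J:=\lceil\log_2b(R)\rceil$. Each $E_j$ stands for all of $E$, and $b(E_j):=2^j$. The root is $E_0$, and the children of $E_J$ are $R$ and $E\setminus R$.
- Let $R'\in\mathcal D$ contain $R$ and have parent $P$ in $\mathcal D$. Then $E\setminus R'$ has the children $E\setminus P$ and $P\setminus R'$, and $b(E\setminus R'):=b(P)$. The empty set is omitted.
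- Below $R$ and below each $P\setminus R'$ we keep the subtrees of $\mathcal D$.

All these trees have height at most some $h_0=O(\ln N)$. The chain, $R$ and the descendants of $R$ are called *active*. The other members are *passive*.

Since the requests are known in advance, we can prepare for many of them at once, in the spirit of Eppstein's offline method [10]. An *occurrence in $X$* is a pair $(S,v)$ with $S\in Q_R$, $v\in S$ and $e_v\in X$. Let $K_X$ be the number of occurrences in $X$. For passive $X$ it is zero.

For each active $X$ we partition the list $Q_R$ into intervals, called *blocks*. The blocks of $E_0$ are the single requests. The blocks of any other active $X$ are formed by scanning the blocks of its parent. We append the next one to the current block unless the union would have more than $b(X)$ occurrences in $X$; in that case it starts a new block. This has three consequences.

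(B1) Every block of the parent is contained in a block of $X$.

(B2) Every block of $X\ne E_0$ is a block of the parent or has at most $b(X)$ occurrences in $X$.

(B3) There are at most $2K_X/b(X)+1$ blocks, since two consecutive blocks have more than $b(X)$ occurrences in $X$.

Let $\omega(X)$ be the number of occurrences in $X$ within the block of $X$ that contains the current request. Let $A(X)$ consist of $\partial X$ and the nodes of these occurrences. For passive $X$ put $\omega(X):=0$ and $A(X):=\partial X$.

For every member $X$ we store a compressed subgraph $H(X)\subseteq X$. At a leaf it is the edge itself. To *rebuild* any other $X$ means to apply Theorem 3.2 to the union of the subgraphs of its children, with terminal set $A(X)$ and $\eta:=\varepsilon/(2h_0)$. Boundary nodes are never suppressed, so this union is a compressed subgraph of $G$ and hence planar.

One phase of SampledCongestion is the call Visit($E$).

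**Algorithm 4.2** (Visit($R$))**.**

1. Compute the blocks of all active members of $\mathcal D_R$.
2. For each $S\in Q_R$ in turn:
   - a) Rebuild, from the bottom up, all active members for which a block begins with $S$.
   - b) Compute a $(1+\varepsilon)$-approximate Steiner tree $T$ for $S$ in $H(E_0)$, and process it as in Algorithm 2.3.
   - c) If $T$ was charged, rebuild, from the bottom up, all members of $\mathcal D_R$ that contain an edge of $T$.
3. For each child $C$ of $R$ in $\mathcal D$, rebuild from the bottom up the subtree of $R\setminus C$ and then $E\setminus C$, all as passive members of $\mathcal D_C$. Then call Visit($C$).

In step 2 b) we use the algorithm of [3]. For fixed $\varepsilon$, it finds a $(1+\varepsilon)$-approximate Steiner tree in a planar graph of size $M$ in time $O(M\log M)$.

**Lemma 4.3.** *The tree found in step 2 b) satisfies $l(T)\le(1+\varepsilon)^3\,\mathrm{smt}_G(S)$.*

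*Proof.* Call $H(X)$ *current* if it was built from the present lengths, the present subgraphs of the children and the present set $A(X)$.

The passive members of $\mathcal D_R$ are current when Visit($R$) starts, by step 3 of the calling procedure and induction. They remain passive, with the same children, in all nested calls. Thus step 2 c) keeps them current throughout.

All active members are built at the first request of $Q_R$. By (B1), whenever a block begins for $X$, one begins for every ancestor of $X$. The members rebuilt in step 2 c) are also closed under taking ancestors. Hence all subgraphs are current in step 2 b).

Let $C$ be a child of $X$, and let $v$ be a node of $C$ that lies in $A(X)$ or in the other child. If $v\notin\partial C$, then $v$ must come from an occurrence in the current block of $X$, and $e_v\in C$. So $v\in A(C)$ by (B1). The hypothesis of Lemma 3.3 is therefore satisfied at every member.

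By induction on the height, $H(E_0)$ is faithful for $A(E_0)=S$ with factor $(1+\eta)^{h_0}\le1+\varepsilon$. Corollary 3.7 and the algorithm of [3] each contribute one more factor $1+\varepsilon$. □

### 4.3. Running time

**Lemma 4.4.**

a) *Rebuilding $X$ takes time $\tilde O(b(X)+\omega(X))$.*

b) *Let $S$ be the current request, and let $\mathcal U\subseteq\mathcal D_R$ be closed under taking ancestors. Rebuilding all members of $\mathcal U$ takes time $\tilde O(|S|+\sum_{X\in\mathcal U}b(X))$.*

*Proof.* a) By Theorem 3.2, the subgraph of a child $C$ has size $\tilde O(|\partial C|+\omega(C)+1)$. Our definitions give $|\partial C|\le b(X)$ for every child and $b(C)\le2b(X)$ for every active child. By (B2), the values $\omega(C)$ of the children sum to at most $\omega(X)+4b(X)$. Now apply the time bound of Theorem 3.2.

b) Starting at an active $X\in\mathcal U$, move to the parent as long as the current block stays the same. We stop at some $Y\in\mathcal U$. Either $Y=E_0$ and $\omega(Y)=|S|$, or $\omega(Y)\le b(Y)$ by (B2). Every occurrence counted by $\omega(X)$ is counted by $\omega(Y)$, and an occurrence lies in at most $h_0+1$ members. Therefore

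$$\sum_{X\in\mathcal U}\omega(X)\le(h_0+1)\Big(|S|+\sum_{Y\in\mathcal U}b(Y)\Big),$$

and the claim follows from a). □

*Proof of Theorem 2.4.* The trees have the required length by Lemma 4.3, and the only random choices are the charges.

We never erase old versions of the compressed subgraphs. An edge of $H(E_0)$ expands through $O(h_0\ln N)$ levels of pointers into a path of $G$, and distinct edges give internally disjoint paths. Thus every tree $T$ can be listed, then or later, in time $\tilde O(|E(T)|)$. During the run we list only the charged trees. Every edge lies in at most $3p+1$ of them, so they have $\tilde O(m)$ edges in total.

*Steps 1, 2 a), 2 b) and 3.* By Lemma 4.4 a) and (B3), the rebuilds of an active member $X$ in step 2 a) cost

$$\tilde O\Big(K_X+\Big(\frac{2K_X}{b(X)}+1\Big)b(X)\Big)=\tilde O(K_X+b(X))$$

during Visit($R$). Summed over the active members, this is $\tilde O(K_R+|R|)$. The same bound covers the computation of the blocks and step 3, apart from the recursive calls. In step 2 b) the graph $H(E_0)$ has size $\tilde O(|S|)$, so this step takes time $\tilde O(|S|)$. Every request has one home, and every edge lies in $O(\ln N)$ parts of $\mathcal D$. By (6), these steps cost $\tilde O(m+K)$ per phase, and there are $p=O(\ln N)$ phases.

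*Step 2 c).* Let $T$ be a charged tree for a request $S$ with home $R$, and let $\mathcal U$ be the set of members of $\mathcal D_R$ that contain an edge of $T$. By Lemma 4.4 b) and (6), it remains to bound the sum of $\sum_{X\in\mathcal U}b(X)$ over all charged trees. We do so in two ways.

First, $|\mathcal U|\le(h_0+1)|E(T)|$, and every $b(X)$ is $\tilde O(\sqrt m)$ by (7). The charged trees have $\tilde O(m)$ edges, so the sum is $\tilde O(m^{3/2})$.

Second, we use that every node of $G$ lies in at most $(3p+1)\Delta$ charged trees.

- Let $X\in\mathcal U$ be neither $R$ nor a member of the chain. Then $e_v\notin X$ for some $v\in S$. For proper descendants of $R$ this follows from the definition of the home, and all other such $X$ are disjoint from $R$. Since $T$ connects $v$ to an edge of $X$, it contains a node of $\partial X$. Hence, over the whole run, the set $X$ occurs in this way for at most $(3p+1)\Delta\,b(X)$ charged trees.
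- The chain and $R$ together contribute $O(b(R))$. If $R$ has a child $C$ in $\mathcal D$, there are $u,v\in S$ with $e_u\in C$ and $e_v\notin C$. The path from $u$ to $v$ in $T$ then contains a node of $\partial C$. If $R$ is a single edge, then $T$ contains both of its ends. In either case $T$ meets a fixed set of at most $b(R)$ nodes. So at most $(3p+1)\Delta\,b(R)$ charged trees belong to requests with home $R$.

Each $P\in\mathcal D$ supplies the value $b(P)$ to itself and to at most two complements. By (7), the sum is therefore

$$O\Big(p\Delta\sum_{P\in\mathcal D}b(P)^2\Big)=\tilde O(\Delta m).$$

Taking the smaller of the two bounds completes the proof. □
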